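# Optimal Cost for One Unit of Connectivity: Additive Guarantees for Degree Bounded Rooted Network Design

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study minimum cost directed network design with degree bounds and non-negative costs. Bansal, Khandekar and Nagarajan showed that the natural linear program (LP) cannot give both an additive constant degree violation and a constant factor on the cost. We show that this barrier concerns only the last unit of connectivity.

1. **Intersecting supermodular requirements.** For any such requirement $f$ with a feasible LP, we find in polynomial time a subgraph that satisfies $f-1$ and costs at most the LP optimum for $f$. It meets all in-degree bounds and has out-degrees at most $b_v+2$. In particular, if $k$ arc-disjoint arborescences fit within the degree bounds, we find $k-1$ of them at no greater cost, exceeding each out-degree bound by at most 2.
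2. **Minimum cost packing of arborescences.** When arcs may be bought repeatedly, we find all $k$ arborescences, with cost at most $1+\frac1k$ times the LP optimum and total out-degrees at most $\lceil(1+\frac1k)b_v\rceil+2$. More generally, for each integer $t>k$ we achieve the factors $\frac{t}{t-1}$ and $\frac tk$ on cost and degree, in either order, with an additive constant on the degree.
3. **Lower bounds on the integrality gap.** Each of these pairs of factors is Pareto optimal with respect to the LP, for every $k$.
4. **Exact degree bounds.** If no degree violation is allowed, it is NP-hard to distinguish instances that admit $n^{1/3-\epsilon}$ arc-disjoint arborescences from instances that admit none.

Our algorithm uses iterative relaxation, but never drops a cut constraint. It drops the degree constraint of a vertex even when many fractional arcs still leave it, provided that these arcs occupy a special position in the laminar family of tight sets. Rado's theorem then lets us delete all but one such arc at every vertex, while no cut falls more than one unit below its requirement.

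## 1 Introduction

Degree bounded spanning trees in undirected graphs are well understood. Fürer and Raghavachari [7] obtained degree violation $+1$ without costs. Goemans [8] obtained $+2$ at optimal cost, and Singh and Lau [17] improved this to $+1$ by extending the iterative rounding method of Jain [11].

For higher connectivity, optimal cost is possible if the connectivity is also relaxed additively. Hershkowitz, Klein and Zenklusen [10] round a fractional $k$-edge-connected undirected graph to a $(k-10)$-edge-connected one at no extra cost. Kumar and Swamy [12] reduce the loss to 2 for even $k$ and 3 for odd $k$, and also handle degree bounds with a small additive violation. They ask whether other network design problems admit such guarantees. We prove one for rooted problems in directed graphs.

### 1.1 Directed network design with degree bounds and costs

We are given a directed graph $G=(V,E)$ on $n$ vertices, costs $c_e\ge0$, integer bounds $a_v,b_v$ on the in-degree and out-degree of each vertex, and an integer-valued intersecting supermodular requirement $f$. The natural relaxation is

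$$
\begin{array}{lll}
\min & \sum_{e\in E}c_ex_e\\
\text{s.t.} & x(\delta^-(S))\ge f(S) & \forall\,\emptyset\ne S\subseteq V\\
& x(\delta^-(v))\le a_v,\quad x(\delta^+(v))\le b_v & \forall v\in V\\
& 0\le x_e\le1 & \forall e\in E.
\end{array}\tag{1}
$$

We write $\mathrm{FRAC}$ for its value. The main example asks for $k$ arc-disjoint arborescences with a common root $r$. This models broadcasting $k$ streams among peers of limited upload capacity, the application behind the work of Bansal, Khandekar and Nagarajan [1].

Lau et al. [13] gave constant multiplicative guarantees on cost and degree. Bansal et al. [1] obtained additive violation $+2$ for one arborescence and $+4$ for general $f$, both without costs. Nutov [15] improved the latter to $+3$ for out-degree bounds. Weighted degrees are treated in [15] and node-connectivity in [6].

With costs, the algorithm of [1] gives cost $\frac1\epsilon\cdot\mathrm{FRAC}$ and degrees $\lceil\frac{b_v}{1-\epsilon}\rceil+4$, for $0<\epsilon\le\frac12$. That paper also proves that this trade-off is optimal for (1). Hence rounding (1) cannot give an exact directed analogue of the theorem of Singh and Lau.

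### 1.2 Our results and previous work

**Intersecting supermodular requirements at optimal cost.** Our main result is that the trade-off disappears when one unit of connectivity is given up.

**Theorem 1** *There is a polynomial time algorithm that, given an integer-valued intersecting supermodular $f$ for which (1) is feasible, computes $H\subseteq E$ with $c(H)\le\mathrm{FRAC}$ such that*

$$
|\delta_H^-(S)|\ge f(S)-1\quad\forall\,\emptyset\neq S\subseteq V,\qquad |\delta_H^-(v)|\le a_v,\quad|\delta_H^+(v)|\le b_v+2\quad\forall v\in V.
$$

To our knowledge, optimal cost was not previously known for this problem with any constant additive losses in connectivity and degree. The loss of one unit is unavoidable with respect to the LP, by [1, Theorem 3] or by Theorem 3 below.

**Minimum cost packing of arborescences.** In the *packing problem* we choose $k$ arborescences rooted at $r$. An arc may be used several times, and each use counts towards the cost and towards the out-degree of its tail. The relaxation is

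$$
\min\Big\{\sum_e c_ex_e\ :\ x(\delta^-(S))\ge k\ \ \forall\,\emptyset\ne S\subseteq V\setminus\{r\},\ \ x(\delta^+(v))\le b_v\ \ \forall v,\ \ x\ge0\Big\},\tag{2}
$$

and we write $\mathrm{FRAC}_k$ for its value. Here Theorem 1 yields guarantees with no loss of connectivity.

**Theorem 2** *Let $t>k\ge1$ be integers and suppose that (2) is feasible. In time polynomial in $t$ and the input size, one can compute a solution to the packing problem with either of the following guarantees:*

1. *cost at most $\frac{t}{t-1}\cdot\mathrm{FRAC}_k$ and out-degrees at most $\lceil\frac tk\,b_v\rceil+2$;*
2. *cost at most $\frac tk\cdot\mathrm{FRAC}_k$ and out-degrees at most $\lceil\frac{t}{t-1}\,b_v\rceil+7$.*

For $t=k+1$ both factors equal $1+\frac1k$, whereas the cost factor in [1] is at least 2 for every $k$. In none of these guarantees can one factor be lowered without raising the other.

**Theorem 3** *Fix an integer $k\ge1$ and constants $\alpha,\beta\ge1$ and $C\ge0$. Suppose that whenever (2) is feasible, the packing problem has a solution with cost at most $\alpha\cdot\mathrm{FRAC}_k$ and out-degrees at most $\beta b_v+C$. Then*

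$$
\frac1\alpha+\frac1{k\beta}\le1\qquad\text{and}\qquad\frac1{k\alpha}+\frac1\beta\le1 .
$$

The two parts of Theorem 2 attain equality in the first and second inequality, respectively. For $k=1$ both inequalities reduce to the bound of [1], whose graph we use in the proof.

**Packing under exact degree bounds.** One might hope to remove the $+2$ in Theorem 1 by giving up more connectivity. Unless $P=NP$, this is impossible even without costs.

**Theorem 4** *For every fixed $0<\epsilon<\frac13$, it is NP-hard to distinguish the following two cases for a rooted directed multigraph with out-degree bounds:*

1. *there are at least $n^{1/3-\epsilon}$ arc-disjoint arborescences whose union meets the bounds;*
2. *no single arborescence meets the bounds.*

A guarantee of $\lfloor k/36\rfloor$ arborescences within the bounds, where $k$ is the optimum, is stated in [15]. By Theorem 4, unless $P=NP$, such a guarantee needs an extra assumption, for example that the bounds are large enough to be scaled down. Every constrained vertex in our instances has $b_v=1$.

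### 1.3 Our approach

The undirected algorithms of [10, 12] drop a cut constraint once it is nearly satisfied. They can still uncross the remaining tight sets, because an undirected cut function can be uncrossed in two ways. For directed cuts only intersection and union are available, and the intersection may be a set that was dropped.

We therefore keep all cut constraints, and proceed in two phases. The first phase finds an integral solution for the full requirement $f$ at cost at most $\mathrm{FRAC}$. As in iterative refinement [14] and face-preserving rounding [2], sets that become tight are kept tight. Their laminar family thus only grows.

The *apex* of an arc is the smallest set of this family that contains both its ends. We call a fractional arc *thin* if the tight constraints certify that at most one fractional arc with its apex can be chosen. We drop degree constraints according to the *spare* of a vertex, a notion from [1], but we do not count thin arcs in the spare. With this change, the counting argument works without rounding any variable up. The thin arcs leaving a dropped vertex are *deferred*. A vertex may end up with many deferred arcs, as the integrality gap requires.

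**Deleting the deferred arcs.** The deferred arcs in the solution have pairwise different apexes. In the second phase we use this to charge each of them to one of its two ends, with at most one charge per vertex. Arcs charged to their tails are kept, and the others are deleted. A cut may be entered by many deferred arcs, so the charges must be coordinated over all cuts. The acceptable charges form a matroid, and an uncrossing argument verifies Rado's condition for it.

### 1.4 Preliminaries

Graphs may have parallel arcs but no loops. For $H\subseteq E$ and $S\subseteq V$, the sets $\delta^-_H(S)$, $\delta_H^+(S)$ and $H(S)$ consist of the arcs of $H$ that enter $S$, leave $S$, and have both ends in $S$. We omit the subscript when $H=E$, and write $\chi(H)$ for the characteristic vector of $H$. The function $|\delta_H^-(\cdot)|$ is submodular and $|H(\cdot)|$ is supermodular.

A function $f$ is *intersecting supermodular* if $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$ whenever $S\cap T\neq\emptyset$. In that case $-f$ is *intersecting submodular*. We assume that $f$ is given by a value oracle, with values of polynomial bit length. Two sets *overlap* if they intersect and neither contains the other. A family is *laminar* if no two members overlap. The *children* of a member are the maximal members properly contained in it.

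Let $f_k(S)=k$ for nonempty $S\subseteq V\setminus\{r\}$, and $f_k(S)=0$ otherwise. This function is intersecting supermodular. We use the following known results.

* **Optimization [9].** An intersecting submodular function can be minimized over nonempty sets in polynomial time, by one submodular minimization over the sets containing each vertex. Hence optimal basic solutions of our linear programs can be found in polynomial time.
* **Edmonds' theorem [4].** An arc set $H$ contains $k$ arc-disjoint arborescences rooted at $r$ if and only if $|\delta^-_H(S)|\ge f_k(S)$ for all $S$. They can be found in polynomial time.
* **Rado's theorem [16].** Let $J_1,\dots,J_m$ be disjoint subsets of a matroid. There is an independent set with exactly one element in each $J_i$ if and only if, for every $p$, the union of any $p$ of the sets has rank at least $p$. It can be found by matroid intersection [3].
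* **Rounding without costs [1, Theorem 4].** If (1) is feasible for $f=f_k$, one can find in polynomial time a subgraph that satisfies $f_k$ and exceeds each degree bound by at most 4. The proof in [1] uses only feasibility of the LP. We need this result only for part 2 of Theorem 2.

### 1.5 Organization

Sections 2 and 3 describe the two phases and prove Theorem 1. Section 4 treats the packing problem and proves Theorems 2 and 3. Section 5 proves Theorem 4.

## 2 Rounding with deferred arcs

The algorithm maintains a set $F$ of undecided arcs, a set $W$ of vertices whose out-degree bounds are still enforced, and a laminar family $\mathcal L$ containing $V$. If $\bar x$ is the solution from the previous iteration, the current program is

$$
P(F,W,\mathcal L):\qquad
\begin{array}{lll}
\min & \sum_{e\in E}c_ex_e\\
\text{s.t.} & x(\delta^-(S))\ge f(S) & \forall\,\emptyset\ne S\subseteq V\\
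& x(\delta^-(v))\le a_v & \forall v\in V\\
& x(\delta^+(v))\le b_v & \forall v\in W\\
& x(\delta^-(S))=\bar x(\delta^-(S)) & \forall S\in\mathcal L\\
& x_e=\bar x_e & \forall e\in E\setminus F\\
& 0\le x_e\le 1 & \forall e\in F.
\end{array}
$$

Initially $F=E$, $W=V$ and $\mathcal L=\{V\}$. The equalities are then vacuous and the program is (1).

Call a nonempty set $S$ *tight* if $x(\delta^-(S))=f(S)$, or $S=V$, or $S=\{v\}$ and $x(\delta^-(v))=a_v$. In each case $x(\delta^-(S))$ is an integer.

The *apex* of an arc is the smallest member of $\mathcal L$ containing both its ends. Its *target* is the smallest member containing its head. The two may coincide. For $S\in\mathcal L$, let $A_S$ be the set of arcs of $F$ with apex $S$, let $B_S$ be the set of arcs of $F$ with target $S$, and put

$$
\kappa(S)=\sum_{e\in A_S}x_e+\sum_{e\in B_S}(1-x_e).
$$

An arc of $A_S$ is *thin* if $\kappa(S)\le1$, and *thick* otherwise. The *spare* of a vertex $u$ is

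$$
\operatorname{Sp}(u)=\sum_{e\in\delta_F^+(u),\ e\text{ thick}}(1-x_e).
$$

---

* Set $F\leftarrow E$, $W\leftarrow V$ and $\mathcal L\leftarrow\{V\}$.
* Repeat:
  1. Compute an optimal basic solution $x$ to $P(F,W,\mathcal L)$.
  2. Set $F\leftarrow\{e:0<x_e<1\}$. If $F=\emptyset$, stop.
  3. Extend $\mathcal L$ to a maximal laminar family of tight sets.
  4. Choose $u\in W$ with $\operatorname{Sp}(u)<2$. Remove $u$ from $W$, and mark the thin arcs of $\delta_F^+(u)$ as *deferred*.
* Output $Y=\{e:x_e=1\}$, the set $D$ of deferred arcs in $Y$, and $\mathcal L$.

**Figure 1:** The first phase. Deferred arcs remain variables of the program.

---

The next lemma explains the definition of $\kappa$.

**Lemma 1** *Consider Step 4 of some iteration, and let $S\in\mathcal L$. Then $\kappa(S)$ is an integer, and every solution $y$ computed in a later iteration satisfies $y(A_S)\le\kappa(S)$.*

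**Proof:** The arcs entering $S$ are those with head in $S$, excluding those with both ends in $S$. Therefore

$$
\chi(\delta_F^-(S))=\sum_{R\in\mathcal L,\ R\subseteq S}\big(\chi(B_R)-\chi(A_R)\big).\tag{3}
$$

Subtracting the same identities for the children $C_1,\dots,C_p$ of $S$ gives

$$
\chi(B_S)-\chi(A_S)=\chi(\delta_F^-(S))-\sum_{i=1}^p\chi(\delta^-_F(C_i)).
$$

For each $R\in\mathcal L$, the number $x(\delta_F^-(R))$ is an integer, since $R$ is tight and the arcs outside $F$ are integral. It equals $y(\delta_F^-(R))$, since all later programs fix both the value entering $R$ and the arcs outside $F$. Hence $x(B_S)-x(A_S)=y(B_S)-y(A_S)$ is an integer. It follows that $\kappa(S)$ is an integer and that $\kappa(S)=y(A_S)+|B_S|-y(B_S)\ge y(A_S)$. ∎

**Lemma 2** *Suppose that (1) is feasible and that Step 4 always finds a vertex. Then the algorithm stops within $n+1$ iterations, and its output has the following properties.*

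1. *$c(Y)\le\mathrm{FRAC}$, and $Y$ satisfies the requirement $f$ and the in-degree bounds.*
2. *$|\delta_Y^-(S)|=f(S)$ for all $S\in\mathcal L$ with $1<|S|<n$.*
3. *$|\delta^+_{Y\setminus D}(u)|\le b_u+1$ for all $u\in V$.*
4. *The arcs of $D$ have pairwise different apexes in $\mathcal L$.*

**Proof:** Every iteration but the last removes a vertex from $W$. Each solution is feasible for the next program, so the cost never increases. Members of $\mathcal L$ remain tight. This gives properties 1 and 2.

Property 3 is clear for a vertex that stays in $W$. When $u$ is removed, the number of arcs leaving $u$ that have positive value and are not deferred is at most $x(\delta^+(u))+\operatorname{Sp}(u)<b_u+2$. This number is an integer, so it is at most $b_u+1$. Arcs of value zero are never chosen later.

For property 4, suppose that distinct $e,e'\in D$ have the same apex in the final family. Consider the first iteration in which one of them is deferred. Both lie in $F$ at that time, because $F$ only shrinks. A member of the final family contains both ends of $e$ if and only if it contains both ends of $e'$. Since $\mathcal L$ only grows, the two arcs also have the same apex $S$ in this iteration. One of them is thin, so $\kappa(S)\le1$. By Lemma 1 they cannot both lie in $Y$, a contradiction. ∎

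It remains to show that Step 4 finds a vertex. We begin with the usual consequence of uncrossing [11].

**Lemma 3** *After Step 3, $|F|\le|W|+\operatorname{rank}\{\chi(\delta_F^-(S)):S\in\mathcal L\}$.*

**Proof:** Since $x$ is basic, the constraints that hold with equality have rank $|F|$ on the coordinates in $F$. At most $|W|$ of them are out-degree constraints. Every other one that involves $F$ has the vector $\chi(\delta_F^-(T))$ for a tight set $T$. We show that this vector lies in the span of those of $\mathcal L$, by induction on the number of members of $\mathcal L$ that $T$ overlaps.

If this number is zero, then $T\in\mathcal L$ by maximality. Otherwise let $T$ overlap $S\in\mathcal L$. Neither set is a singleton or $V$, so both satisfy their cut constraints with equality. By intersecting supermodularity, so do $S\cap T$ and $S\cup T$, and no arc of positive value joins $S\setminus T$ and $T\setminus S$. Thus

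$$
\chi(\delta_F^-(T))=\chi(\delta_F^-(S\cap T))+\chi(\delta_F^-(S\cup T))-\chi(\delta_F^-(S)).
$$

By laminarity, any member of $\mathcal L$ that overlaps $S\cap T$ or $S\cup T$ also overlaps $T$. The set $S$ overlaps neither of them, so the induction hypothesis applies to both. ∎

**Claim 1** *After Step 3, $\sum_{u\in W}\operatorname{Sp}(u)\le2|W|-2$.*

Spares are non-negative, so the claim implies that $W\neq\emptyset$ and that some $u\in W$ has $\operatorname{Sp}(u)<2$.

Step 3 takes polynomial time. Tight singletons can be added directly. Define the *parts* of $S\in\mathcal L$ to be its children and the single vertices of $S$ outside them. Any other set that can be added is a union of at least two, but not all, parts of some $S$. For each choice of $S$, two included parts and one excluded part, we minimize the submodular function $x(\delta^-(\cdot))-f(\cdot)$ over such unions. We add a minimizer if the minimum is zero, and repeat. The family has at most $2n-1$ members.

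### 2.1 Token assignment: Proof of Claim 1

Each arc of $F$ gives one token to its apex and one to its target. Thus $S$ receives $d(S)=|A_S|+|B_S|$ tokens. Let $\mathcal N$ be the family of sets that receive a token. It is nonempty because $F\ne\emptyset$.

By (3), the vectors $\chi(B_S)-\chi(A_S)$ with $S\in\mathcal N$ span all the vectors $\chi(\delta^-_F(R))$ with $R\in\mathcal L$. These $|\mathcal N|$ vectors sum to zero, so their rank is at most $|\mathcal N|-1$. Lemma 3 now gives

$$
\sum_{S\in\mathcal N}(d(S)-2)=2|F|-2|\mathcal N|\le2|W|-2.\tag{4}
$$

Fix $S\in\mathcal N$. The integer $\kappa(S)$ is a sum of $d(S)$ numbers, each strictly between 0 and 1. Hence $1\le\kappa(S)\le d(S)-1$. There are two cases.

1. **$\kappa(S)=1$.** No thick arc has apex $S$, and $d(S)-2\ge0$.
2. **$\kappa(S)\ge2$.** All arcs of $A_S$ are thick, and
$$\sum_{e\in A_S}(1-x_e)=d(S)-\kappa(S)-x(B_S)\le d(S)-2.$$

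In both cases $d(S)-2$ is at least the sum of $1-x_e$ over the thick arcs with apex $S$. Summing over $\mathcal N$ and using (4) proves the claim. ∎

## 3 Removing the deferred arcs

The second phase is the following lemma.

**Lemma 4** *Let $Y\subseteq E$ satisfy the requirement $f$. Let $\mathcal L$ be a laminar family containing $V$, with $|\delta_Y^-(S)|=f(S)$ for all $S\in\mathcal L$ such that $1<|S|<n$. Let the arcs of $D\subseteq Y$ have pairwise different apexes in $\mathcal L$. Then one can find in polynomial time a set $X\subseteq D$ such that $Y\setminus X$ satisfies $f-1$, and at most one arc of $D\setminus X$ leaves each vertex.*

Theorem 1 follows by applying Lemma 4 to the output of the first phase and taking $H=Y\setminus X$. Deleting arcs increases neither the cost nor the in-degrees. Each vertex $u$ keeps at most $b_u+1$ outgoing arcs of $Y\setminus D$ and at most one of $D$.

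To prove the lemma, define for nonempty $S\subseteq V$

$$
s(S)=\begin{cases}|\delta^-_Y(S)|-f(S)&\text{if }1<|S|<n,\\0&\text{otherwise,}\end{cases}
\qquad\qquad\sigma(S)=s(S)+|D(S)|.
$$

For every nonempty $S$ we have $0\le s(S)\le|\delta_Y^-(S)|-f(S)$. Moreover,

$$
\sigma(S)\ge|D(S)|,\quad\text{with equality if }S\in\mathcal L.\tag{5}
$$

The function $\sigma$ is intersecting submodular. To see this, consider

$$
\sigma_0(S)=|\delta_Y^-(S)|-f(S)+|D(S)|=|\delta^-_{Y\setminus D}(S)|+\sum_{v\in S}|\delta_D^-(v)|-f(S).
$$

The last expression shows that $\sigma_0$ is intersecting submodular. We have $\sigma\le\sigma_0$, with equality except possibly on singletons and $V$. The submodular inequality is trivial for nested sets. Two overlapping sets are neither singletons nor $V$, so for them the inequality passes from $\sigma_0$ to $\sigma$.

The assumption on the apexes is used only in the next claim.

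**Claim 2** *If $T_1,\dots,T_p$, with $p\ge1$, are disjoint nonempty vertex sets with union $U$, then*

$$
|D(U)|\le\sum_{i=1}^p\sigma(T_i)+p-1.
$$

We first derive Lemma 4 from the claim. An *end* is a pair $(e,v)$, where $e\in D$ and $v$ is the head or the tail of $e$. Let $\Omega(S)$ be the set of ends $(e,v)$ with $v\in S$. Call a set $I$ of ends *independent* if

$$
|I\cap\Omega(S)|\le\sigma(S)+1\qquad\forall\,\emptyset\neq S\subseteq V.\tag{6}
$$

Independence can be tested by submodular minimization. That (6) defines a matroid is an instance of a construction of Edmonds [3] (see also [5]). We give the argument, since it also yields the rank.

Let $I$ be a maximal independent subset of a set $J$ of ends. Call $S$ *full* if (6) holds with equality. By intersecting submodularity, the union of two intersecting full sets is full. So the maximal full sets $T_1,\dots,T_p$ are disjoint, where possibly $p=0$. Let $U$ be their union. By maximality of $I$, every end in $J\setminus I$ lies in $\Omega(U)$. Hence

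$$
|I|=\sum_{i=1}^p(\sigma(T_i)+1)+|J\setminus\Omega(U)|.\tag{7}
$$

By (6), no independent subset of $J$ is larger than this. So all maximal independent subsets of $J$ have the same size. Thus (6) defines a matroid, and (7) is the rank of $J$.

Now let $J$ consist of both ends of every arc in some $D'\subseteq D$. Each arc of $D'$ either lies in $D(U)$ or has an end in $J\setminus\Omega(U)$. By Claim 2, the first sum in (7) is at least $|D(U)|$. So the rank of $J$ is at least $|D'|$. Rado's theorem gives an independent set $I$ that contains exactly one end of each arc of $D$.

Let $X$ be the set of arcs whose end in $I$ is the head. Since $\sigma(\{u\})=0$, at most one end of $I$ lies at any vertex $u$. So at most one arc of $D\setminus X$ leaves $u$.

Finally, let $S$ be nonempty. Every arc of $D(S)$ and every arc of $\delta_X^-(S)$ has its chosen end in $\Omega(S)$. Therefore

$$
|D(S)|+|\delta_X^-(S)|\le|I\cap\Omega(S)|\le s(S)+|D(S)|+1.
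$$

This gives $|\delta^-_{Y\setminus X}(S)|\ge|\delta^-_Y(S)|-s(S)-1\ge f(S)-1$, and proves Lemma 4. ∎

### 3.1 Merging sets: Proof of Claim 2

We use induction on $p$. The case $p=1$ is (5).

Let $p\ge2$. Choose a minimal $S\in\mathcal L$ that meets at least two of the sets $T_i$. Such a set exists because $V\in\mathcal L$. Say that $S$ meets exactly $T_1,\dots,T_j$, where $j\ge2$.

Consider an arc of $D(S)$ that joins two different sets $T_i$. Its apex is contained in $S$ and meets both of these sets, so its apex is $S$. There is at most one such arc, and hence

$$
|D(U\cap S)|\le1+\sum_{i=1}^j|D(T_i\cap S)|.\tag{8}
$$

Put $S_0=S$ and $S_i=S_{i-1}\cup T_i$ for $1\le i\le j$. Then $S_{i-1}\cap T_i=S\cap T_i\neq\emptyset$. Intersecting submodularity and (5) give

$$
\sigma(S_i)\le\sigma(S_{i-1})+\sigma(T_i)-|D(T_i\cap S)|.
$$

We sum these inequalities, and use $\sigma(S)=|D(S)|$ and (8), to obtain

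$$
\sigma(S_j)\le|D(S)|+\sum_{i=1}^j\sigma(T_i)-|D(U\cap S)|+1.\tag{9}
$$

The $p-j+1$ sets $S_j,T_{j+1},\dots,T_p$ are disjoint and have union $U\cup S$. By induction,

$$
|D(U\cup S)|\le\sigma(S_j)+\sum_{i>j}\sigma(T_i)+p-j.\tag{10}
$$

Supermodularity of $|D(\cdot)|$, together with (9) and (10), yields

$$
|D(U)|\le|D(U\cup S)|+|D(U\cap S)|-|D(S)|\le\sum_{i=1}^p\sigma(T_i)+p-j+1.
$$

Since $j\ge2$, the claim follows. This completes the proof of Theorem 1. ∎

## 4 Minimum cost packing of arborescences

We now prove Theorem 2. Let $x$ be optimal for (2). We may assume that $x_e\le k$ for all $e$, since lowering a larger value to $k$ preserves feasibility.

Replace each arc $e$ by $t$ parallel copies, each of value $x_e/k$. The result is feasible for (1) with requirement $f_t$, out-degree bounds $\lceil\frac tkb_v\rceil$ and no in-degree bounds. Theorem 1 gives a multigraph $H$ that satisfies $f_{t-1}$, with

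$$
c(H)\le\frac tk\cdot\mathrm{FRAC}_k\qquad\text{and}\qquad|\delta_H^+(v)|\le\Big\lceil\frac tk\,b_v\Big\rceil+2\quad\forall v\in V.
$$

For part 1, Edmonds' theorem gives $t-1\ge k$ arc-disjoint arborescences in $H$. The cheapest $k$ of them cost at most $\frac{k}{t-1}c(H)\le\frac t{t-1}\mathrm{FRAC}_k$. Their total out-degrees are at most those of $H$.

For part 2, give each arc of $H$ the value $\frac k{t-1}\le1$. This fractional solution satisfies $f_k$, and its out-degree at $v$ is at most

$$
\frac{k}{t-1}\Big(\frac tk\,b_v+3\Big)\le\Big\lceil\frac t{t-1}\,b_v\Big\rceil+3.
$$

Rounding without costs gives a subgraph of $H$ that satisfies $f_k$ and has out-degrees at most $\lceil\frac t{t-1}b_v\rceil+7$. It costs at most $c(H)$ and contains $k$ arc-disjoint arborescences. ∎

### 4.1 Integrality gap

We prove Theorem 3 using the graph of [1, Section 4.2], with different fractional values. Fix $j\in\{1,k\}$ and $0<\tau<j/\beta$.

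Take a complete $q$-ary tree of depth $h$, directed away from its root $r$. Number its leaves $1,\dots,N$, where $N=q^h$, so that the leaves of each subtree form an interval. Let $\ell(v)$ be the largest leaf in the subtree of $v$. Add the following arcs.

* A *back arc* $(\ell(v),v)$ for each internal vertex $v\ne r$.
* A *chain arc* $(i-1,i)$ for each $1\le i\le N$, where $0$ stands for $r$.

Chain arcs cost 1 and all other arcs cost 0. Internal vertices have the bound $b_v=\lceil\tau q\rceil+k$, and leaves are unconstrained.

Give value $\tau$ to tree arcs, $k$ to back arcs and $k-\tau$ to chain arcs. The degree bounds hold. Consider a nonempty set $S$ that avoids $r$. If $S$ contains no leaf, then a back arc enters it. Otherwise, let $i$ be its smallest leaf. The chain arc $(i-1,i)$ enters $S$, and so does some arc of the tree path from $r$ to $i$. Thus (2) is feasible and $\mathrm{FRAC}_k\le(k-\tau)N$.

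Now let $y$ be the vector of arc multiplicities in a solution with out-degrees at most $\beta b_v+C$. Fix $\rho$ with $\beta\tau/j<\rho<1$. For $q$ large enough, independently of $h$, each internal vertex has at most $(\beta b_v+C)/j\le\rho q$ outgoing tree arcs with $y_e\ge j$. So at most $\rho^hN$ leaves have $y_e\ge j$ along their whole tree path.

Let $i$ be any other leaf, and let $(u,v)$ be an arc of its tree path with $y_{(u,v)}\le j-1$. Define

$$
S=\{w\text{ in the subtree of }v:\ \ell(w)\ge i\}.
$$

Within the subtree of $v$, the set $S$ is closed under taking parents, so $(u,v)$ is the only tree arc entering it. Its leaves are $i,\dots,\ell(v)$. Hence no back arc enters it, and $(i-1,i)$ is the only chain arc that does. Since $y(\delta^-(S))\ge k$, we get $y_{(i-1,i)}\ge k-j+1$.

The hypothesis of Theorem 3 therefore implies $(1-\rho^h)(k-j+1)\le\alpha(k-\tau)$. Letting $h\to\infty$ and then $\tau\to j/\beta$, we obtain

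$$
k-j+1\le\alpha\Big(k-\frac j\beta\Big).
$$

For $j=1$ this is the first inequality of Theorem 3, and for $j=k$ it is the second. ∎

## 5 Packing under exact degree bounds

We prove Theorem 4 by a reduction from 3-coloring. Let $Q$ be an undirected graph with $m$ edges and no isolated vertices, and put $k=(12m)^{\lceil1/\epsilon\rceil}$.

The directed graph has a root $r$ and a *terminal* $z_p$ for each vertex $p$ of $Q$. For each $p$ and each of the three colors, there are $k$ directed paths from $r$ to $z_p$ labelled with that color. All these paths are internally disjoint. Two paths *conflict* if they have the same color and their terminals correspond to adjacent vertices of $Q$.

For each conflicting pair we create a *checker* vertex. On each of the two paths we place $k$ new internal vertices, each with an arc to this checker. The paths have no other internal vertices, and the order along a path is arbitrary. Finally, we add $k$ parallel *return arcs* from $z_p$ to every internal vertex of its paths. Internal vertices have out-degree bound 1, and all other vertices are unconstrained.

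There are $3k^2m$ conflicting pairs, so

$$
n\le1+2m+3k^2m(2k+1)\le12mk^3\le k^{3+\epsilon}.
$$

Thus $k\ge n^{1/3-\epsilon}$, and the construction has polynomial size.

**Suppose that $Q$ has a proper 3-coloring.** For each $p$, select the $k$ paths to $z_p$ that carry the color of $p$. Take the arcs of the selected paths, all return arcs, and the checker arcs of all internal vertices on unselected paths. Every internal vertex then has out-degree 1.

Let $S$ be a nonempty set that avoids $r$. If $S$ contains a terminal, it is entered by the $k$ selected paths to that terminal. If it contains an internal vertex but no terminal, it is entered by $k$ return arcs. Otherwise it consists of checkers. Each checker receives at least $k$ arcs, because at least one of its two paths is unselected. By Edmonds' theorem there are $k$ arc-disjoint arborescences whose union meets the bounds.

**Suppose that some arborescence meets the bounds.** Its path from $r$ to $z_p$ uses no arc leaving $z_p$. Tracing it backwards shows that it is one of the $3k$ paths constructed for $p$. Give $p$ the color of this path.

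Each internal vertex of such a path uses its only outgoing arc on the path. If two of these paths conflicted, no arc of the arborescence would enter their checker. Hence the coloring is proper. ∎

## Concluding Remarks

The proof of Claim 1 uses only that each vertex of $W$ contributes one linear constraint. So the algorithm also applies to the weighted bounds $\sum_{e\in\delta^+(v)}w_ex_e\le b_v$ of [15], where $w\ge0$. Let $w_{\max}(v)$ be the largest weight of an arc leaving $v$. The thick arcs add at most $2w_{\max}(v)$ to the weighted degree, and the one deferred arc that is kept adds at most $w_{\max}(v)$. Theorem 1 therefore holds with weighted out-degrees at most $b_v+3w_{\max}(v)$.

Theorems 3 and 4 show that neither additive loss in Theorem 1 can be removed, the first with respect to the LP and the second unless $P=NP$. We do not know whether the degree violation can be lowered from $+2$ to $+1$. Our proof also does not cover crossing supermodular requirements, such as strong $k$-arc-connectivity.
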